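# Causal Architecture of Continuous-time Renewal Processes from a Single Periodic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Marzen and Crutchfield's classification of the causal states of stationary renewal processes whose interevent intervals have a density and a finite mean. If two different times since last event predict the same future, the survival function is eventually an exponential times a periodic function. We show that this one factorization determines every other such coincidence. The three types of causal state occur according as the periodic factor is absent, constant, or nonconstant. The proof uses no differential equation, and the density need not be continuous or positive.

## I. INTRODUCTION

A predictor of a renewal process may discard the entire past except for the time since last event, which we call the *age*. Two questions remain:

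- When can part of the age be discarded too?
- Exactly which ages then become indistinguishable?

For stationary processes with an interevent density of finite mean, Theorem 1 of Marzen and Crutchfield [1] answers both. The minimal predictor keeps the age exactly, stops counting at a threshold, or counts modulo a period after a threshold. The theorem extends their discrete-time classification [2]. It has since been used for hidden semi-Markov processes [3] and reviewed in work on quantum simulation [4].

The only earlier proof we know is that of Ref. [1]. It works with the density, defines the threshold and period by nested infima over pairs of equivalent ages, and treats a vanishing period by deriving and solving a differential equation for the log-density. That last step presumes differentiability. The proof also leaves implicit why the extremal pair accounts for all the others: why, for instance, a shorter period cannot appear at a later age.

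Our point is that *any one* pair of equivalent ages suffices. It supplies a decay rate, and dividing that decay out of the survival function leaves a periodic tail. The threshold is where this tail begins, and equivalent ages differ by its periods.

The exponential-times-periodic form is classical. It appears in the Lau–Rao theorem on the integrated Cauchy equation [5]. It also underlies the almost-lack-of-memory distributions of Chukova, Dimitrov, and Khalil [6, 7], for which some positive age is equivalent to age zero. Marsaglia and Tubilla [8] showed that two incommensurable ages of that kind force an exponential law. We borrow the form from this literature but assume none of its results. The step added here is Eq. (3), which handles all starting ages at once.

Section II fixes notation. Section III states and proves the classification, and Sec. IV illustrates its three cases. The information rates and hidden semi-Markov models of Ref. [1] are separate topics that we do not revisit.

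## II. BACKGROUND AND NOTATION

Let $\phi$ be a probability density on $[0,\infty)$ with finite mean $1/\mu$. Its *survival function*

$$\Phi(t)=\int_t^\infty \phi(s)\,ds$$

is continuous, nonincreasing, and tends to zero. An *age* is any $a\ge 0$ with $\Phi(a)>0$.

The stationary renewal process with interevent density $\phi$ has the following standard construction [9]. The time $\mathcal T_{0^+}$ since last event and the time $\mathcal T_{0^-}$ to next event have joint density $\mu\phi(a+u)$ for $a,u\ge0$. The other intervals $\mathcal T_i$, $i\neq0$, each have density $\phi$ and are independent of one another and of this pair. The *past* is $(\ldots,\mathcal T_{-1},\mathcal T_{0^+})$ and the *future* is $(\mathcal T_{0^-},\mathcal T_1,\ldots)$.

Two pasts belong to the same *causal state* when they give the same conditional distribution of the future. These states and their transitions make up the process's *$\epsilon$-machine* [10, 11]. Conditional distributions are determined only up to a null set of pasts. As in Ref. [1], we use the version given by the ratio of joint to marginal density.

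## III. CONTINUOUS-TIME CAUSAL STATES

We begin with the reduction from pasts to ages used in Ref. [1], carried out for $\Phi$ instead of $\phi$.

**Lemma 1.** *A past's causal state depends only on its age. Write $a\sim b$ when $a$ and $b$ are ages with the same causal state. For an age $a$ and $p>0$, we have $a\sim a+p$ if and only if, for some $c>0$,*

$$\Phi(t+p)=c\,\Phi(t)\qquad\text{for all }t\ge a. \tag{1}$$

**Proof.** The age has marginal density $\mu\Phi(a)$. Given a past of age $a$, the time to next event therefore exceeds $u$ with probability $\Phi(a+u)/\Phi(a)$. The later intervals are independent of both this time and the past. So $a\sim a+p$ exactly when $\Phi(a+p)>0$ and

$$\frac{\Phi(a+p+u)}{\Phi(a+p)}=\frac{\Phi(a+u)}{\Phi(a)}\qquad\text{for all }u\ge0 .$$

This is Eq. (1), in which setting $t=a$ forces $c=\Phi(a+p)/\Phi(a)$. ∎

When Eq. (1) holds, $\Phi(a+np)=c^n\Phi(a)>0$ for every integer $n\geq 0$. Since $\Phi$ is nonincreasing and tends to zero, it follows that $c<1$ and that every $t\ge0$ is an age.

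Reference [1] singles out two kinds of tail.

**Definition 1.** The process is *eventually Poisson* from age $T$ if, for some $C,\lambda>0$,

$$\phi(t)=Ce^{-\lambda t}\qquad\text{for almost every }t\ge T .$$

**Definition 2.** For $\Delta>0$, the process is *eventually $\Delta$-Poisson* from age $T$ if, for some $0<c<1$,

$$\phi(t+\Delta)=c\,\phi(t)\qquad\text{for almost every }t\ge T .$$

Iterated, Def. 2 reads $\phi(T+s)=c^{\lfloor s/\Delta\rfloor}\phi(T+(s\bmod\Delta))$. This is the form used in the proof in Ref. [1] and restated in Ref. [3]. (The definition printed in Ref. [1] has a stray shift inside the remainder.) We allow $T=0$, which includes the Poisson process itself.

Two integrable functions agree almost everywhere on $[T,\infty)$ exactly when their tail integrals agree there. So Def. 1 says that $\Phi$ is a decaying exponential on $[T,\infty)$, while Def. 2 is Eq. (1):

$$\text{eventually $\Delta$-Poisson from age }T\iff T\sim T+\Delta. \tag{2}$$

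An eventually Poisson process satisfies Def. 2 for every $\Delta$. Hence each process falls under exactly one of the following cases.

**Theorem 1** (Marzen and Crutchfield [1]). *Consider a stationary renewal process whose interevent intervals have a density and a finite mean.*

1. *If it is not eventually $\Delta$-Poisson for any $\Delta$, distinct ages have distinct causal states.*

2. *If it is eventually Poisson, Def. 1 holds from a least age $T^*$. Ages $a<b$ are equivalent exactly when $a\ge T^*$. Thus the causal state at age $a$ is $\min(a,T^*)$.*

3. *If it is eventually $\Delta$-Poisson for some $\Delta$ but not eventually Poisson, one pair $(T^*,\Delta^*)$ satisfying Def. 2 is least in both coordinates. Ages $a<b$ are equivalent exactly when $a\ge T^*$ and $b-a$ is an integer multiple of $\Delta^*$. Thus the causal state is $a$ before $T^*$ and $T^*+((a-T^*)\bmod\Delta^*)$ from then on.*

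**Proof.** Case 1 follows from Eq. (2). In the other cases, fix any pair $a_0\sim a_0+p$ with $p>0$, and write its constant in Eq. (1) as $c=e^{-\lambda p}$ with $\lambda>0$. Then

$$g(t)=e^{\lambda t}\,\Phi(t)$$

is $p$-periodic on $[a_0,\infty)$. It therefore agrees there with a positive, continuous, $p$-periodic function $G$ on $\mathbb R$. Let $T^*$ be the least $T\ge0$ such that $g=G$ on $[T,\infty)$, which exists by continuity. We claim that, for all $a\ge0$ and $q>0$,

$$a\sim a+q\iff a\ge T^*\ \text{ and }\ q\text{ is a period of }G. \tag{3}$$

By Lemma 1, the left side says that, for some $k>0$,

$$g(t+q)=k\,g(t)\qquad\text{for all }t\ge a. \tag{4}$$

The right side gives this with $k=1$.

For the converse, we use twice the fact that *a periodic function which is eventually zero is zero*. Assume Eq. (4). The function $G(t+q)-kG(t)$ is $p$-periodic and eventually zero, so $G(t+q)=kG(t)$ for all $t$. Taking the maximum of each side gives $k=1$, so $q$ is a period of $G$. Now $g-G$ is $q$-periodic on $[a,\infty)$ and eventually zero, so it vanishes on $[a,\infty)$. That is, $a\ge T^*$. This proves Eq. (3).

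It remains to list the periods of $G$, by the textbook argument. Let $\Delta^*$ be the infimum of its positive periods.

- If $\Delta^*=0$, the integer multiples of the periods are dense, so $G$ is constant by continuity. Every $q>0$ is then a period, and $\Phi(t)=Ge^{-\lambda t}$ for $t\ge T^*$. The process is eventually Poisson from $T^*$.
- If $\Delta^*>0$, it is itself a period by continuity. The periods are exactly its multiples, since a nonzero remainder on division by $\Delta^*$ would be a smaller positive period.

Finally, a process that is eventually Poisson from $T$ has $T\sim T+q$ for all $q>0$. Equation (3) then forces $\Delta^*=0$ and $T\ge T^*$. So the two alternatives are precisely cases 2 and 3, and $T^*$ is least in case 2. In both cases, Eq. (3) is the asserted description of equivalent ages. In case 3, Eqs. (2) and (3) show that the pairs satisfying Def. 2 are the $(T,n\Delta^*)$ with $T\ge T^*$ and integer $n\ge1$, of which $(T^*,\Delta^*)$ is least. ∎

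The construction in Sec. II is symmetric under time reversal. So the theorem also gives the reverse-time causal states, with time to next event in place of age.

## IV. THE THREE $\epsilon$-MACHINES

Theorem 1 is now proved. To illustrate it, we give examples of each case and recover the stationary state distributions of Ref. [1] by collecting the age density $\mu\Phi$ over each causal state.

### A. Not eventually $\Delta$-Poisson

The states form an interval, with density $\mu\Phi$. The proof shows that a single equivalence between distinct ages traps the tail of $\Phi$ between two positive multiples of some $e^{-\lambda t}$. Interevent distributions with bounded support, Gaussian tails, or power-law tails of finite mean therefore all belong here.

### B. Eventually Poisson

The states form a segment $[0,T^*)$ with density $\mu\Phi$, followed by one state of probability

$$\int_{T^*}^\infty\mu\Phi(t)\,dt=\frac{\mu\Phi(T^*)}{\lambda}.$$

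For example, a dead time $T$ followed by an exponential wait of rate $\lambda$ has $g(t)=e^{\lambda\min(t,T)}$. Here $G$ is constant and $T^*=T$.

### C. Eventually $\Delta$-Poisson, but not eventually Poisson

The segment $[0,T^*)$ leads into a circle of length $\Delta^*$. At a state $\sigma\in[T^*,T^*+\Delta^*)$ on the circle, the density is

$$\sum_{n\ge0}\mu\Phi(\sigma+n\Delta^*)=\frac{\mu\Phi(\sigma)}{1-e^{-\lambda\Delta^*}}.$$

Our $\lambda$ measures decay per unit time, whereas the corresponding parameter in Ref. [1] measures decay per period. For example, $\Phi(t)=\exp(-t-\tfrac12\sin t)$ has $G(t)=\exp(-\tfrac12\sin t)$, so $T^*=0$ and $\Delta^*=2\pi$.

## V. CONCLUSIONS

For a stationary renewal process with an interevent density of finite mean, one pair of distinct equivalent ages yields a factorization $\Phi(t)=e^{-\lambda t}G(t)$ of the tail. Equation (3) then identifies every other such pair.

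This removes the need to search for an extremal pair, since the threshold and the period are read off separately from $G$. It also removes the differential equation, since the eventually Poisson case is simply that of constant $G$. The only regularity used is the continuity of $\Phi$, which holds for every density.
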